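\documentclass[12pt]{amsart}
\usepackage[margin=22mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hcal}{\mathcal{H}}
\renewcommand{\leq}{\leqslant}

\begin{document}

\title[A short proof of Kolmogorov--Arnold stability]{A short proof of Kolmogorov--Arnold stability for discontinuous functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dzhenzher proved that if the Kolmogorov--Arnold representation of continuous functions withstands a family of reparameterisations of the hidden layer, then so does the representation of arbitrary functions. We prove this in two paragraphs of linear algebra: we represent the distance functions $x\mapsto|x-t|$ and apply one linear functional in the parameter $t$. The only tool is the extension of a linearly independent set to a basis. We also show that a proof which keeps the given inner functions cannot avoid some form of the axiom of choice.
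\end{abstract}

\maketitle

\noindent\emph{Keywords:} Kolmogorov--Arnold representation theorem, linear superpositions, discontinuous functions, stability, Hamel basis.

\smallskip
\noindent\emph{MSC 2020:} Primary: 26B40; Secondary: 15A03, 26A21, 68T07.

\section{Introduction}

The identity $4xy=(x+y)^2-(x-y)^2$ reduces multiplication, and with it every polynomial, to addition and functions of one variable. In their work on Hilbert's 13th problem, Kolmogorov and Arnold \cite{Kol56,Arn57,Kol57} found that every continuous function on a cube admits such a reduction. This is the Kolmogorov--Arnold representation theorem (KART).

The representation can be read as a neural network \cite{HN87,KAN}, and one may then ask what happens when an adversary distorts its hidden layer by a homeomorphism. Dzhenzher and Freedman \cite{DF} showed that, for continuous targets, one choice of inner functions withstands any prescribed countable family of distortions, provided that the outer function may be readjusted. Dzhenzher \cite{Dz} then proved that stability under any family passes from continuous targets to all targets. That theorem is the subject of this note.

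The passage from continuous to discontinuous targets has a longer history. For general superpositions $\sum_i g_i(\Phi_i(x))$, it is due to Sternfeld \cite{St78} for bounded targets and to Ismailov \cite{Is08} for arbitrary ones; see also \cite{Is23}. Ismayilova and Ismailov \cite{II24} obtained a single outer function in a setting where the $\Phi_i$ have disjoint ranges.

All the proofs for arbitrary targets that we know have two stages. The first establishes a property of the inner functions: the formal sums of point masses $\sum_i\delta_{\Phi_i(x)}$ satisfy no linear relation, or, in Ismailov's terms, there are no \emph{closed paths}. In \cite{Dz} this is derived from Banach's theorem on adjoint operators, applied to spaces of measures. The simplest earlier argument, that of \cite{Is08,Is23,II24}, adapts readily to the setting of \cite{Dz}. It turns a hypothetical closed path into a functional that annihilates all superpositions, and reaches a contradiction by Urysohn's lemma. The second stage defines a functional on the formal sums and extends it by Zorn's lemma.

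We keep Ismailov's idea of obtaining the outer function from an algebraic linear functional, but dispense with the first stage and with the formal sums. Our functional is prescribed on the Euclidean distance functions, whose independence is evident, so nothing has to be proved about the inner functions. The map sending a point to its distance function is the classical Fr\'echet--Kuratowski embedding. A related device appears in \cite{Dz-random}, where an almost everywhere representation with a single summand is found for the coordinate functions and then composed with the target. With several summands one needs to compose with an additive map, and the embedding serves to make the target linear.

Section~\ref{s:defs} contains the definitions and the statement. Section~\ref{s:proof} gives the proof, followed by two independent complements, on bounded targets and on the role of choice. Section~\ref{s:concl} lists some questions.

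\section{Background and the main result}\label{s:defs}

Throughout, $n>1$ is an integer and $I=[0,1]$. Given numbers $\lambda_1,\ldots,\lambda_n\in\R$, a continuous ``inner'' tuple $\phi\colon I\to I^{2n+1}$ and a homeomorphism $h=(h_1,\ldots,h_{2n+1})$ of $\R^{2n+1}$, put
\[
    \Phi_i(x):=\sum_{j=1}^n\lambda_jh_i(\phi(x_j)),
    \qquad x\in I^n,\quad i=1,\ldots,2n+1.
\]
We call $g\colon\R\to\R$ an \textbf{\emph{outer function}} for a ``target'' $f\colon I^n\to\R$, with respect to these data, if
\[
    f(x)=\sum_{i=1}^{2n+1}g(\Phi_i(x))\qquad\text{for all }x\in I^n.
\]
In this language the classical theorem reads as follows; see \cite{Hed,LGM}.

\begin{theorem}[Kolmogorov, Arnold]\label{t:kart}
Let $h$ be the identity. For any rationally independent $\lambda_1,\ldots,\lambda_n$ there is a continuous tuple $\phi$ for which every continuous target has a continuous outer function.
\end{theorem}

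Let $\Hcal$ be a set of homeomorphisms of $\R^{2n+1}$. Following \cite{Dz}, KART is called \textbf{\emph{stable under}} $\Hcal$ if for any rationally independent $\lambda_1,\ldots,\lambda_n$ there is a continuous tuple $\phi$ such that, for every $h\in\Hcal$, every continuous target has a continuous outer function.

\begin{theorem}[{Dzhenzher \cite[Theorem~2.2]{Dz}}]\label{t:main}
Suppose that KART is stable under $\Hcal$, and let $\lambda_1,\ldots,\lambda_n\in\R$ be rationally independent. Then there is a continuous tuple $\phi\colon I\to I^{2n+1}$ with the following property. For every $h\in\Hcal$ and every function $f\colon I^n\to\R$, some function $g\colon\R\to\R$ satisfies
\[
    f(x)=\sum_{i=1}^{2n+1}g\Biggl(\sum_{j=1}^n\lambda_jh_i(\phi(x_j))\Biggr)
    \qquad\text{for all }x\in I^n.
\]
In fact, any tuple provided by the definition of stability has this property.
\end{theorem}

By \cite{DF}, the hypothesis holds for every countable $\Hcal$. Neither this fact nor Theorem~\ref{t:kart} is used in the proof.

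\section{Proof of the main result}\label{s:proof}

Bounded and unbounded targets are treated at once. We write $|\cdot|$ for the Euclidean norm.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Take $\phi$ from the definition of stability, and fix $h$ and $f$. Let $V$ be the vector space of all functions $\R^n\to\R$. For $x\in I^n$ define $d_x\in V$ by $d_x(t):=|x-t|$. These vectors are linearly independent, because $d_x$ is not differentiable at $t=x$, whereas every finite linear combination of the others is. Extending them to a basis of $V$, we obtain a linear map $L\colon V\to\R$ with
\[
    L(d_x)=f(x)\qquad\text{for all }x\in I^n.
\]

For each $t\in\R^n$ the target $x\mapsto|x-t|$ is continuous, so by stability we may choose an outer function $g_t$ for it. Define $G\colon\R\to V$ by $G(y)(t):=g_t(y)$. The equalities $|x-t|=\sum_i g_t(\Phi_i(x))$ say precisely that
\[
    d_x=\sum_{i=1}^{2n+1}G(\Phi_i(x))\qquad\text{for all }x\in I^n.
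\]
Applying $L$ to both sides, we see that $g:=L\circ G$ is an outer function for $f$.
\end{proof}

\begin{remark}[The target and the adversary separate]
In the formula $g=L\circ G$, the functional $L$ does not depend on $\lambda$, $\phi$ or $h$, and the map $G$ does not depend on $f$. Thus one readjustment of $G$ compensates for a given distortion of the hidden layer for all targets simultaneously.
\end{remark}

The proof in \cite{Dz} also yields a bounded $g$ for a bounded $f$, although the theorem does not assert this. For completeness we recover this fact, which goes back to Sternfeld \cite{St78}, by a standard compactness argument in place of duality.

\begin{proposition}\label{p:bounded}
Fix $\lambda$, $\phi$ and $h$ for which every continuous target has a continuous outer function. Then there is $C>0$ such that every bounded target $f$ has an outer function $g$ with $\sup|g|\leq C\sup|f|$.
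\end{proposition}

\begin{proof}
A continuous outer function can be made bounded by truncation, since the sets $\Phi_i(I^n)$ are compact. So the bounded linear operator $g\mapsto\sum_i g\circ\Phi_i$ maps the Banach space of bounded continuous functions on $\R$ onto $C(I^n)$. The open mapping theorem gives a constant $C$ that works for all continuous targets.

Now let $M:=\sup|f|<\infty$. The product $[-CM,CM]^{\R}$ is compact by Tychonoff's theorem, and for each $x\in I^n$ the condition $\sum_i g(\Phi_i(x))=f(x)$ defines a closed subset $E_x$ of it. On any finite set, $f$ agrees with a continuous function bounded by $M$ in absolute value: interpolate by a polynomial and truncate. Hence any finitely many of the sets $E_x$ have a common point, and therefore all of them do.
\end{proof}

Like its predecessors, our proof of Theorem~\ref{t:main} uses the axiom of choice. The next proposition explains why. Its method is a familiar one in the regularity theory of functional equations; see \cite{Jarai}. Recall that if $g\colon\R\to\R$ has the Baire property (for example, if it is Borel), then its restriction to some comeagre set is continuous \cite[Theorem~8.38]{Kechris}.

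\begin{proposition}\label{p:baire}
Suppose that $\lambda_2\neq0$ and that all the functions $h_i\circ\phi$ are strictly monotone. Let $f(x)=1$ for $x_1>0$ and $f(x)=0$ for $x_1=0$. Then no outer function for $f$ has the Baire property.
\end{proposition}

\begin{proof}
Suppose that $g$ is an outer function for $f$ whose restriction to a comeagre set $D\subset\R$ is continuous. Write $\Phi_i(s,u)$ for the value of $\Phi_i$ at the point with $x_1=s$, $x_2=u$ and all other coordinates zero. For fixed $i$ and $s$, the map $u\mapsto\Phi_i(s,u)$ is a homeomorphism of $I$ onto a segment, so $\Phi_i(s,u)\in D$ for a comeagre set of $u\in I$. By the Baire category theorem, a single $u$ satisfies this for all $i$ and all $s\in\{0,1,\frac12,\frac13,\ldots\}$. For this $u$ we reach the contradiction
\[
    1=\sum_{i=1}^{2n+1}g\bigl(\Phi_i(\tfrac1k,u)\bigr)
    \xrightarrow[k\to\infty]{}
    \sum_{i=1}^{2n+1}g\bigl(\Phi_i(0,u)\bigr)=0.\qedhere
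\]
\end{proof}

\begin{remark}[Some choice is needed]
The inner functions in Theorem~\ref{t:kart} can be taken strictly increasing; see \cite{Hed,LGM} and the discussion in \cite[\S5]{DF}. The Baire category proof of this fact, like that of Proposition~\ref{p:baire}, needs only ZF and the axiom of dependent choice (DC). Shelah \cite{Shelah} proved that if ZF is consistent, then so is ZF${}+{}$DC together with the statement that every set of reals has the Baire property. In that theory, the step function above has no outer function at all when $\phi$ is strictly increasing and $h$ is the identity. Hence, if ZF is consistent, ZF${}+{}$DC cannot prove that a tuple serving all continuous targets serves all targets.
\end{remark}

\section{Conclusion and further research}\label{s:concl}

Stability for arbitrary targets follows by linearity from stability for the distance functions alone. The proof of Theorem~\ref{t:main} uses neither the form nor the continuity of the $\Phi_i$, so it applies unchanged to other versions of KART, including those with shifted inner functions. It leaves the following questions open.

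\begin{itemize}
    \item \textbf{Non-monotone inner functions}: Proposition~\ref{p:baire} does not exclude an explicit construction based on a specially chosen tuple. Is there a continuous tuple for which every Borel target has a Borel outer function? An almost everywhere version of this is obtained in \cite{Dz-random}.

    \item \textbf{The amount of choice}: Which weak forms of the axiom of choice suffice for Theorem~\ref{t:main}? In particular, do unbounded targets require more than bounded ones?
\end{itemize}

\end{document}
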